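# A short proof of consistency of the S-nonnegative garrote estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gijbels, Verhasselt and Vrinssen (2017) state that the S-nonnegative garrote removes the irrelevant covariates and converges almost surely at the rate of its regularization parameter. We treat both assertions by comparing the objective function at its minimizer with its value at two explicit points. The first comparison gives the selection assertion almost surely, for all minimizers and all starting values. The rate assertion is false as printed, as we show by counterexamples. The second comparison gives a necessary and sufficient condition for it, which we verify for symmetric errors. The published bound on the breakdown point also follows from the first comparison.

**Key words and Phrases:** breakdown point, consistency, nonnegative garrote, reweighted least squares, S-estimation, variable selection.

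## 1 Introduction

The nonnegative garrote (Breiman, 1995) selects variables by multiplying the coordinates of an initial estimator by nonnegative, penalized factors. For least squares, Yuan and Lin (2007) studied its consistency with a general initial estimator. Zhang et al. (2008) extended their results by constructing a solution with the correct support from the Karush–Kuhn–Tucker conditions. For bounded losses, Smucler and Yohai (2017) and Kepplinger (2021) obtained oracle properties of adaptively penalized MM- and S-estimators, under errors with a symmetric unimodal density.

The S-nonnegative garrote is due to Gijbels and Vrinssen (2015). Its consistency is Theorem 4.1 of Gijbels, Verhasselt and Vrinssen (2017), abbreviated GVV below. Their argument follows Yuan and Lin. It splits the indices into four classes, inverts a partitioned matrix, bounds the blocks and derives a contradiction from a Schur complement.

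Our proof inverts no matrix and needs no probability beyond the strong law of large numbers. Comparison with the zero vector removes the irrelevant covariates, and comparison with the true parameter then bounds the error. Both devices are known for the LASSO. The first is a crude form of the safe elimination rule of El Ghaoui et al. (2010), and the second is the basic inequality (Bühlmann and van de Geer, 2011, Chapter 6). The random weights are handled by one lemma, proved here in full.

We do not prove the rate assertion of GVV as printed, since it is false. We determine exactly when it holds for bounded starting values, and we recover it under explicit conditions on the model.

Section 2 describes the procedure. Section 3 contains the consistency results and the counterexamples, and Section 4 treats the breakdown point. All proofs are in Section 5.

## 2 The S-nonnegative garrote procedure

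Let $(\mathbf X_i,Y_i)$, $i\ge1$, be independent copies of $(\mathcal X,Y)$, where
$$Y=\mathcal X^{\mathrm T}\boldsymbol\beta+\varepsilon,\qquad \boldsymbol\beta\in\mathbb R^p,\qquad E\varepsilon=0,\qquad E\varepsilon^2<\infty ,$$
and $p$ is fixed. The first $n$ observations give the design matrix $\mathbf X$, with columns $\mathbf X_{(j)}$, and the vectors $\mathbf Y$ and $\boldsymbol\varepsilon$. Put $\mathcal S=\{j:\beta_j\ne0\}$ and $\mathcal N=\{j:\beta_j=0\}$. Used as subscripts, these sets select coordinates or columns. The Euclidean norm is $\|\cdot\|$.

Let $\rho$ be a loss function with supremum $a$, and let $0<b<a$. The M-scale of $\mathbf r\in\mathbb R^n$ is $\widehat\sigma(\mathbf r)=\inf\{s>0:n^{-1}\sum_i\rho(r_i/s)\le b\}$. When positive, it solves
$$\frac1n\sum_{i=1}^n\rho(r_i/s)=b. \tag{1}$$
Given an initial estimator $\widetilde{\boldsymbol\beta}$ and $\lambda_n>0$, put $\mathbf Z=\mathbf X\operatorname{diag}(\widetilde{\boldsymbol\beta})$. The S-nonnegative garrote is based on the problem
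$$\min_{\mathbf c\ge\mathbf 0}\Big\{\widehat\sigma(\mathbf Y-\mathbf Z\mathbf c)+\lambda_n\sum_jc_j\Big\},\tag{2}$$
which is handled by iterative reweighting.

To describe one step, write $\psi=\rho'$ and $w(u)=\psi(u)/u$, extended to $0$ by continuity. A starting value $\mathbf c^0\ge\mathbf 0$, which may depend on the data, determines
$$\boldsymbol\theta^0=\operatorname{diag}(\widetilde{\boldsymbol\beta})\mathbf c^0,\qquad \mathbf r=\mathbf Y-\mathbf X\boldsymbol\theta^0,\qquad \widehat\sigma=\widehat\sigma(\mathbf r),\qquad w_i=w(r_i/\widehat\sigma).$$
Put $\mathbf W=\operatorname{diag}(w_i)$, $\omega=\widehat\sigma/(\mathbf r^{\mathrm T}\mathbf W\mathbf r)$ and $\|\mathbf z\|_W^2=\mathbf z^{\mathrm T}\mathbf W\mathbf z/n$. The next value $\widehat{\mathbf c}$ minimizes
$$Q(\mathbf c)=\tfrac12\|\mathbf Y-\mathbf Z\mathbf c\|_W^2+\ell_n\sum_jc_j\quad\text{over }\mathbf c\ge\mathbf 0,\qquad \ell_n=\frac{\lambda_n}{n\omega}, \tag{3}$$
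and the estimator is $\widehat\beta_j=\widehat c_j\widetilde\beta_j$. Up to an additive constant and a factor $n$, this is problem (5) of GVV, which is the subject of their consistency theorem.

## 3 Consistency

We make one assumption on the data and one on the loss.

**Assumption 3.1.**

1. $E\|\mathcal X\|^2<\infty$.
2. $P(\alpha Y+\mathcal X^{\mathrm T}\boldsymbol\theta=0)<1-b/a$ for all $(\alpha,\boldsymbol\theta)\ne\mathbf 0$.

**Assumption 3.2.**

1. $\rho$ is even and continuously differentiable, with $\rho(0)=0$.
2. For some $d>0$, $\rho$ increases strictly on $[0,d]$ and equals $a$ on $[d,\infty)$.
3. $w$ is nonincreasing on $(0,\infty)$ and takes values in $[0,1]$.

Assumption 3.2 is GVV's Assumption 4.2. For $b/a\le1/2$, which includes their choice $b/a=1/2$, Assumption 3.1 is weaker than their Assumption 4.1. They require bounded covariates and errors, and they bound the probability in item 2 by $1/2$. (We read that bound per observation, as in Maronna and Yohai, 1981, to whom they refer.) For $b/a>1/2$ our threshold is the stricter one. The threshold $1/2$ then does not ensure that (3) is defined: if $P(\varepsilon=0)>1-b/a$ and $\boldsymbol\theta^0=\boldsymbol\beta$, then eventually $\widehat\sigma=0$.

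GVV assume that
$$\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|=O(\kappa_n)\ \text{ with probability 1},\qquad \kappa_n=o(\lambda_n),\qquad\lambda_n\to0, \tag{4}$$
and that $n\lambda_n=O(1)$. They assert that some minimizer of (3) satisfies $P(\widehat\beta_j\ne0)\to0$ for $j\in\mathcal N$, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O(\lambda_n)$ with probability 1. The second assertion turns out to depend on the weighted score
$$\mathbf g_n=\frac1n\mathbf X_{\mathcal S}^{\mathrm T}\mathbf W\boldsymbol\varepsilon .$$

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2 and condition (4), the following hold with probability 1.*

1. *For all large $n$, and simultaneously for all $\mathbf c^0$, problem (3) is well defined, it has a minimizer, and every minimizer gives $\widehat{\boldsymbol\beta}_{\mathcal N}=\mathbf 0$.*
2. *For every sequence of starting values with $\boldsymbol\theta^0$ bounded, and every choice of minimizers, $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O(\|\mathbf g_n\|+\lambda_n)$. Moreover,*
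$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O(\lambda_n)\quad\Longleftrightarrow\quad\|\mathbf g_n\|=O(\lambda_n).$$

Item 1 implies $P(\widehat\beta_j\neq0)\to0$ for $j\in\mathcal N$. Since it is uniform in $\mathbf c^0$, it also covers every local minimizer of (2); see the end of Section 5.1. The next result gives conditions on the model under which the score is small enough.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $\psi$ be Lipschitz and $E(\varepsilon^2\|\mathcal X\|^2)<\infty$. Suppose that*

1. *$(\mathcal X,\varepsilon)$ and $(\mathcal X,-\varepsilon)$ have the same distribution;*
2. *$\|\boldsymbol\theta^0-\boldsymbol\beta\|=O(\lambda_n)$ with probability 1, as holds for $\mathbf c^0=(1,\dots,1)^{\mathrm T}$;*
3. *$\sqrt{(\ln\ln n)/n}=O(\lambda_n)$.*

*Then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O(\lambda_n)$ with probability 1.*

Tukey's biweight has a Lipschitz $\psi$, and the moment condition is automatic for bounded covariates. Condition 3 admits $\lambda_n=n^{-\xi}$ for $0<\xi<1/2$. This includes the choices that GVV propose for their two examples of initial estimators. The conclusion is condition 2 for the next step, so the corollary holds after any fixed number of iterations.

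None of the three numbered conditions can be deleted.

**Proposition 3.1.** *Take Tukey's biweight, $w(u)=(1-u^2/d^2)_+^2$, with $b/a=1/2$. Let $p=1$, $\mathcal X=1$ and $\beta=1$. Let $\varepsilon$ be uniform on a set $D$, put $\widetilde\beta=\max_{i\le n}Y_i-\max D$, and let $\lambda_n\to0$. The following hold with probability 1.*

1. *If $D=\{-7,3,4\}$, then $\liminf|\widehat\beta-\beta|>0$ for every bounded sequence of starting values.*
2. *If $D=\{-1,0,1\}$ and $c^0\ne1$ is fixed, then $\liminf|\widehat\beta-\beta|>0$.*
3. *If $D=\{-1,0,1\}$, $c^0=1$ and $\lambda_n=o(\sqrt{(\ln\ln n)/n})$, then $|\widehat\beta-\beta|$ is not $O(\lambda_n)$.*

In these examples the errors are bounded and centered, each atom has mass $1/3$, and eventually $\widetilde\beta=\beta$. Thus all hypotheses of GVV's theorem hold with $\lambda_n=1/n$ and $\kappa_n=1/n^2$, while its rate assertion fails.

The gap lies in the second half of their Section 7.1. There, weighted cross-products are replaced by unweighted ones, and $\mathbf X_{\mathcal S}^{\mathrm T}\boldsymbol\varepsilon/n$ is treated as $O(1/n)$. That a reweighting step can inherit the error of its starting point is known for unpenalized regression (He and Portnoy, 1992).

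## 4 Breakdown point

Fix $\lambda_n=\lambda>0$ and a clean sample, and add $m$ arbitrary points to obtain $n$ points in total. The breakdown point $\mathrm{BP}$ of an estimator is the least $m/n$ for which the added points can make it unbounded.

**Proposition 4.1.** *Under Assumption 3.2, an estimator $\widehat{\boldsymbol\beta}$ obtained from a global minimizer of (2) satisfies*
$$\mathrm{BP}(\widehat{\boldsymbol\beta})\ge\min\{\mathrm{BP}(\widetilde{\boldsymbol\beta}),\,b/a\}.$$

For $b/a=1/2$ this implies Theorem 5.1 of GVV, where $b/a$ is replaced by a design-dependent number not exceeding $1/2$. That a penalty alone can prevent breakdown was observed by Alfons et al. (2013) and Smucler and Yohai (2017).

## 5 Proofs

Since $\rho(u)=\int_0^{|u|}t\,w(t)\,dt$, where $w$ is nonincreasing, at most 1, and zero on $[d,\infty)$, we have
$$\rho(u)\le\frac{u^2}{2},\qquad a-\rho(u)\le\frac{d^2}{2}\,w(u)\qquad(u\in\mathbb R). \tag{5}$$

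### 5.1 Proof of Theorem 3.1

We first show that the weights cannot degenerate. The covering argument is of a kind familiar from Maronna and Yohai (1981) and Yohai (1987). Let $\mathbf V=(\mathbf Y,\mathbf X)$, with rows $\mathbf V_i^{\mathrm T}$. Then $\mathbf r=\mathbf V\mathbf v^0$, where $\mathbf v^0=(1,-\boldsymbol\theta^0)$ has norm at least 1.

**Lemma 5.1.** *Under Assumptions 3.1 and 3.2 there is a constant $C$ such that, with probability 1, for all large $n$, all $\boldsymbol\theta^0\in\mathbb R^p$ and all $\mathbf v\in\mathbb R^{p+1}$, we have $\widehat\sigma>0$ and*
$$C^{-1}\|\mathbf v\|\le\|\mathbf V\mathbf v\|_W\le C\|\mathbf v\|,\qquad C^{-1}\le\frac1{n\omega}\le C\|\mathbf v^0\| .$$

*Proof of Lemma 5.1.* Put $K^2=1+E\|\mathbf V_1\|^2$. By the strong law, eventually $\|\mathbf V\mathbf v\|_W^2\le\|\mathbf V\mathbf v\|^2/n\le K^2\|\mathbf v\|^2$ for all $\mathbf v$.

For each unit vector $\mathbf u$, Assumption 3.1.2 provides $\delta_{\mathbf u}>0$ such that the event $\{|\mathbf V_i^{\mathrm T}\mathbf u|>\delta_{\mathbf u}(1+\|\mathbf V_i\|)\}$ has probability greater than $b/a$. On this event, $|\mathbf V_i^{\mathrm T}\mathbf v|>\delta_{\mathbf u}$ whenever $\|\mathbf v-\mathbf u\|<\delta_{\mathbf u}$. Cover the unit sphere by finitely many of these balls, and apply the strong law to the corresponding events. We obtain constants $\delta>0$ and $q>b/a$ such that, eventually, for every unit vector $\mathbf v$ the set $I=\{i\le n:|\mathbf V_i^{\mathrm T}\mathbf v|>\delta\}$ has at least $qn$ elements.

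In particular, more than $nb/a$ residuals are nonzero, so $\widehat\sigma>0$. By (5) and (1), for every unit vector $\mathbf v$,
$$\|\mathbf V\mathbf v\|_W^2\ \ge\ \frac{\delta^2}{n}\sum_{i\in I}w_i\ \ge\ \frac{2\delta^2}{nd^2}\sum_{i\in I}\{a-\rho(r_i/\widehat\sigma)\}\ \ge\ \frac{2\delta^2}{d^2}(qa-b)>0 .$$
This proves the first pair of bounds.

Next, $\|\mathbf r\|_W\le d\widehat\sigma$, because $w$ vanishes outside $(-d,d)$. Also $2b\widehat\sigma^2\le\|\mathbf r\|^2/n\le K^2\|\mathbf v^0\|^2$, by (1) and (5). Hence $\|\mathbf r\|_W$ and $\widehat\sigma$ both lie between fixed positive multiples of $\|\mathbf v^0\|$. So does $1/(n\omega)=\|\mathbf r\|_W^2/\widehat\sigma$. □

*Proof of Theorem 3.1.* Work on the event of probability 1 on which (4) and the lemma hold, and let $n$ be large. Then $\ell_n\ge\lambda_n/C>0$. Thus $Q$ is coercive on $\{\mathbf c\ge\mathbf 0\}$ and has a minimizer. Let $\widehat{\mathbf c}$ be any minimizer.

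*1. Comparison with zero.* The inequality $Q(\widehat{\mathbf c})\le Q(\mathbf 0)$ gives $\|\mathbf Y-\mathbf Z\widehat{\mathbf c}\|_W\le\|\mathbf Y\|_W\le C$. If $\widehat c_j>0$, then $\partial Q/\partial c_j$ vanishes at $\widehat{\mathbf c}$. By the Cauchy–Schwarz inequality,
$$\frac{\lambda_n}{C}\le\ell_n=\frac{\widetilde\beta_j}{n}\,\mathbf X_{(j)}^{\mathrm T}\mathbf W(\mathbf Y-\mathbf Z\widehat{\mathbf c})\le C^2|\widetilde\beta_j| . \tag{6}$$
For $j\in\mathcal N$ we have $\widetilde\beta_j=o(\lambda_n)$, so (6) is eventually impossible, whatever $\mathbf c^0$ is. This proves item 1.

*2. Comparison with the truth.* We may assume $\mathcal S\ne\emptyset$. Put $\mathbf h=\widehat{\boldsymbol\beta}_{\mathcal S}-\boldsymbol\beta_{\mathcal S}$ and $\mathbf t_n=(\ell_n/\widetilde\beta_j)_{j\in\mathcal S}$. As $\boldsymbol\theta^0$ is bounded, the lemma and (4) give $\|\mathbf t_n\|=O(\lambda_n)$.

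Let $c_j^*=\beta_j/\widetilde\beta_j$ for $j\in\mathcal S$ and $c^*_j=0$ otherwise. Then $\mathbf c^*\ge\mathbf 0$ for large $n$, and $\mathbf Y-\mathbf Z\mathbf c^*=\boldsymbol\varepsilon$. By item 1,
$$0\ge Q(\widehat{\mathbf c})-Q(\mathbf c^*)=\tfrac12\|\mathbf X_{\mathcal S}\mathbf h\|_W^2-\mathbf h^{\mathrm T}(\mathbf g_n-\mathbf t_n).$$
Therefore $\|\mathbf h\|\le2C^2\|\mathbf g_n-\mathbf t_n\|=O(\|\mathbf g_n\|+\lambda_n)$.

Conversely, suppose $\|\mathbf h\|<\min_{j\in\mathcal S}|\beta_j|$. Then $\widehat c_j>0$ for all $j\in\mathcal S$, and the equalities in (6) read $\mathbf t_n=\mathbf g_n-\mathbf X_{\mathcal S}^{\mathrm T}\mathbf W\mathbf X_{\mathcal S}\mathbf h/n$. Hence
$$\|\mathbf g_n\|\le C^2\|\mathbf h\|+O(\lambda_n), \tag{7}$$
which completes item 2. □

By the implicit function theorem applied to (1), the gradient of the objective in (2) at $\mathbf c^0$ is $n\omega\nabla Q(\mathbf c^0)$. Since $Q$ is convex, a local minimizer of (2) minimizes (3) when it is itself used as the starting value. Item 1 therefore applies to it.

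### 5.2 Proof of Corollary 3.1

By Theorem 3.1 it suffices to show that $\|\mathbf g_n\|=O(\lambda_n)$. The function $\phi(x)=x\,w(x/\widehat\sigma)=\widehat\sigma\psi(x/\widehat\sigma)$ has the same Lipschitz constant $L$ as $\psi$. Since $w_i\varepsilon_i=\phi(r_i)+w_i(\varepsilon_i-r_i)$,
$$|w_i\varepsilon_i-\phi(\varepsilon_i)|\le(L+1)\|\mathbf X_i\|\,\|\boldsymbol\theta^0-\boldsymbol\beta\| .$$
Fix $j\in\mathcal S$ and put $\xi_i=X_{ij}\varepsilon_i$. By condition 2, coordinate $j$ of $\mathbf g_n$ equals $n^{-1}\sum_i\xi_iw(\varepsilon_i/\widehat\sigma)+O(\lambda_n)$. As $w(u)$ is nonincreasing in $|u|$ with values in $[0,1]$, summation by parts gives
$$\Big|\sum_{i\le n}\xi_iw(\varepsilon_i/\widehat\sigma)\Big|\le M_n:=\max_{t\ge0}\Big|\sum_{i\le n}\xi_i\,\mathbf 1\{|\varepsilon_i|\le t\}\Big| .$$

We bound $M_n$ by the usual dyadic argument, using two classical inequalities.

- Lévy's inequality: partial sums $T_1,\dots,T_N$ of independent symmetric random vectors satisfy $P(\max_n\|T_n\|>x)\le2P(\|T_N\|>x)$, in any norm (Ledoux and Talagrand, 1991, Chapter 2).
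- Hoeffding's (1963) inequality: with independent fair signs, $P(|\sum_i\pm a_i|>x)\le2\exp(-x^2/(2\sum_ia_i^2))$.

Let $N=2^k$ and $x_k=2(\ln k\sum_{i\le N}\xi_i^2)^{1/2}$. Let $P'$ denote probability conditional on all $(\mathbf X_i,|\varepsilon_i|)$. By condition 1, under $P'$ the $\xi_i$ have fixed moduli and independent fair signs. Apply Lévy's inequality first in $n$, with the maximum norm over $t\in\{|\varepsilon_1|,\dots,|\varepsilon_N|\}$. Apply it again to the $\xi_i$ arranged by increasing $|\varepsilon_i|$. This gives
$$P'\Big(\max_{n\le N}M_n>x_k\Big)\le2P'(M_N>x_k)\le4P'\Big(\Big|\sum_{i\le N}\xi_i\Big|>x_k\Big)\le\frac8{k^2}.$$
Take expectations. The Borel–Cantelli lemma and the strong law for $\xi_i^2$ yield $M_n=O(\sqrt{n\ln\ln n})$ with probability 1. By condition 3, $M_n/n=O(\lambda_n)$. □

### 5.3 Proof of Proposition 3.1

Once the error $\max D$ has occurred, $\widetilde\beta=1$ and $\theta^0=c^0$. So Theorem 3.1 applies, with $\kappa_n=\lambda_n/n$. By the proof of Lemma 5.1, $\widehat\sigma$ eventually stays in a compact subset of $(0,\infty)$. Every subsequence thus has a further subsequence along which $c^0\to c\ge0$ and $\widehat\sigma\to s>0$. Put $u_e=(1+e-c)/s$ for $e\in D$. Along that subsequence, the strong law and (1) give
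$$g_n\to g:=\frac13\sum_{e\in D}e\,w(u_e),\qquad\sum_{e\in D}\rho(u_e)=\frac{3a}2 .$$
The second relation shows that $|u_e|\ge d$ for at most one $e$. Since $w$ decreases strictly on $[0,d]$, it follows that $|u_e|<|u_{e'}|$ implies $w(u_e)>w(u_{e'})$.

In case 1, both $|4-c|$ and $|5-c|$ are smaller than $6+c$. Hence
$$3g=3\{w(u_3)-w(u_{-7})\}+4\{w(u_4)-w(u_{-7})\}>0 .$$
In case 2, $|2-c|\ne c$, so $3g=w(u_1)-w(u_{-1})\ne0$. In both cases $\liminf|g_n|>0$. By (7), no subsequence of $\widehat\beta$ converges to $\beta$.

In case 3, $|u_1|=|u_{-1}|=1/s$, so $1/s<d$ for every subsequential limit $s$. Thus $\liminf w(1/\widehat\sigma)>0$. Moreover, $g_n=w(1/\widehat\sigma)\bar\varepsilon_n$, where $\bar\varepsilon_n$ is the mean of the errors. The law of the iterated logarithm gives $\limsup|\bar\varepsilon_n|\sqrt{n/\ln\ln n}=\sqrt{2E\varepsilon^2}>0$. So $g_n$ is not $O(\lambda_n)$, and item 2 of Theorem 3.1 finishes the proof. □

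### 5.4 Proof of Proposition 4.1

Let $m/n<\min\{\mathrm{BP}(\widetilde{\boldsymbol\beta}),b/a\}$, and let $R$ be the sum of the squared clean responses. If $\widehat\sigma(\mathbf Y)>0$, then (1) and (5) give $nb\le ma+R/(2\widehat\sigma(\mathbf Y)^2)$. Comparison with $\mathbf c=\mathbf 0$ in (2) therefore yields
$$\lambda\sum_j\widehat c_j\le\widehat\sigma(\mathbf Y)\le\Big(\frac{R}{2(nb-ma)}\Big)^{1/2}.$$
Hence $\|\widehat{\boldsymbol\beta}\|\le\|\widetilde{\boldsymbol\beta}\|\sum_j\widehat c_j$ is bounded over all choices of the $m$ added points. □
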